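\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{assume}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\res}{\mathbf{e}}
\newcommand{\ball}{\mathcal{B}_\eps}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\title{Subquadratic Width Suffices for Global Convergence\\ of Deep ReLU Implicit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

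\begin{abstract}
An implicit network obtains its hidden state by solving an equilibrium equation, so it acts as a weight-tied network of infinite depth. For ReLU implicit networks with standard random initialization, the known convergence guarantees need a width at least quadratic in the number $n$ of samples. We prove that width $\tilde O(n^{3/2}/\lambda_0^3)$ suffices for the model of Gao, Liu, Liu, Rajan and Gao, where $\lambda_0$ is the least eigenvalue of the limiting feature Gram matrix. The inputs are arbitrary non-parallel unit vectors in any dimension. At this width the equilibrium equation stays well-posed, and gradient flow converges to a global minimum at a linear rate. So does gradient descent with an explicit, though very small, fixed step-size. The proof uses the Gram matrix of the implicit layer itself. We also construct data for which the feature Gram matrix, used in the earlier proof, is unstable at every width $n^{2-\Omega(1)}$.
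\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivation:}
Implicit networks \cite{bai,elghaoui} replace a stack of layers by a fixed-point equation. A convergence theory for them must show both that the loss tends to zero and that the fixed point survives training. Gao, Liu, Liu, Rajan and Gao \cite{gao} gave the first such theory for ReLU activation. Their gradient flow theorem is stated for width $m=\tilde\Omega(n^2/\lambda_0^2)$. Later work reaches linear width by enlarging the initial hidden weights and setting the output weights to zero \cite{gaoa}. For random initialization at the usual scale, the requirements for related models are of order $n^2$ \cite{gaoa}, $n^3$ \cite{ling} and $n^4$ \cite{gaob}.

The quadratic bounds come from the Gram matrix of the output weights, which is kept close to its initial value. This paper obtains a smaller width from the weights of the implicit layer. Their Gram matrix stays positive definite on a much larger neighborhood of the initialization, and we can prove this without showing that the matrix changes little.

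\textbf{2) Preliminaries of Implicit Deep Learning:}
We use the model of \cite{gao}. With $\sigma(t)=\max\{t,0\}$ and a fixed $\gamma>0$, an input $x\in\R^d$ is mapped to
\begin{equation}\label{eq:model}
\phi=\frac{1}{\sqrt m}\sigma(Wx),\qquad
z=\sigma\Big(\frac{\gamma}{\sqrt m}Az+\phi\Big),\qquad
\hat y=u^Tz+v^T\phi .
\end{equation}
The parameter $\theta$ collects the entries of $A\in\R^{m\times m}$, $W\in\R^{m\times d}$ and $u,v\in\R^m$. For data $(x_i,y_i)_{i\le n}$, the residual is $\res=\hat y-y\in\R^n$ and the loss is $L=\frac12\norm{\res}^2$. Let $X,\Phi,Z$ have rows $x_i,\phi_i,z_i$, and put
\[
G=\Phi\Phi^T,\qquad G^\infty=\E_{w\sim N(0,I_d)}\big[\sigma(Xw)\sigma(Xw)^T\big],\qquad \lambda_0=\lambda_{\min}(G^\infty).
\]

\textbf{3) Main Results:}
Ignore logarithms and powers of $\lambda_0$ for the moment. Training moves $\theta$ by about $\sqrt n$, so each feature vector moves by about $\eps=\sqrt{n/m}$. The feature matrix can then move by $\sqrt n\,\eps$, which is small only if $m\gg n^2$.

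The derivative of $\hat y_i$ with respect to $A$ is a multiple of $g_iz_i^T$, where $g_i$ is the backward signal. We test each of the two factors against an approximately dual family of vectors. The result is an entrywise product of two nearly diagonal matrices, in which the off-diagonal errors multiply. The total error is $\sqrt n\,\eps^2$, which is small once $m\gg n^{3/2}$.

The main difficulty is that $g_i$ is discontinuous in $\theta$. A perturbation of relative size $\eps$ can switch a fraction $\eps^{2/3}$ of the units of one sample. We prove that no single perturbation can do so for many samples.

Our contributions are the following.
\begin{enumerate}
\item Gradient flow converges linearly at width $\tilde O(\min\{n^{3/2}/\lambda_0^3,\ n\norm X^2/\lambda_0^2\})$, for every fixed $\gamma\in(0,1/2)$ (Theorem~\ref{thm:flow}). The first term is the main result. The second is elementary and is at most $n^2/\lambda_0^2$.
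\item At the same width, gradient descent converges linearly to zero loss for every fixed step-size below an explicit threshold (Theorem~\ref{thm:gd}). This threshold is exponentially small. We obtain steps of order $1/n$ only at a larger width.
\item There are data with $\lambda_0=n^{-o(1)}$ for which $G$ is unstable at every width $n^{2-\Omega(1)}$ (Proposition~\ref{prop:barrier}).
\end{enumerate}

\textbf{Notation}: $\norm\cdot$ is the Euclidean or operator norm, and $\norm\cdot_F$ is the Frobenius norm. The indices $i,j$ refer to samples and $r$ to units. The $i$-th standard basis vector is $\mathbf 1_i$, and $P_S$ is the projection onto the coordinates in $S$. We fix $\delta\in(0,1/3)$ and write $\ell=\log(m/\delta)$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\gamma$ and may change from line to line. ``With high probability'' (w.h.p.) means outside an event of probability $C\delta/m$. Our width conditions force $m$ to be large, so the finitely many such events below have total probability at most $\delta$.

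\section{Well-Posedness and Gradient Computation}

The following two assumptions hold throughout.

\begin{assume}[Random Initialization]\label{as:init}
The entries of $\theta_0=(A_0,W_0,u_0,v_0)$ are independent. Those of $A_0,W_0$ are $N(0,1)$, and those of $u_0,v_0$ are uniform on $\{\pm1\}$. The scalar $\gamma\in(0,1/2)$ is fixed.
\end{assume}

\begin{assume}[Training Data]\label{as:data}
The $x_i$ are unit vectors, no two are parallel, and $|y_i|\le1$.
\end{assume}

These are the assumptions of \cite{gao}, with the scale of the labels made explicit and a wider range for $\gamma$. They imply $\lambda_0>0$ \cite[Lemma 3.2]{gao}. Also $\lambda_0\le G^\infty_{11}=1/2$.

\subsection{Forward propagation and well-posedness}

Put $B=\gamma A/\sqrt m$. Equation~\eqref{eq:model} is equivalent to
\begin{equation}\label{eq:h}
h_i=B\sigma(h_i)+\sigma(Wx_i),\qquad z_i=\sigma(h_i)/\sqrt m .
\end{equation}
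We call the $2mn$ coordinates of the vectors $h_i$ and $Wx_i$ the \emph{preactivations}. Let $\kappa=\gamma+\frac12$, so that $2\gamma<\kappa<1$. For $0<\eps\le(1-\kappa)/2$, define
\[
\ball=\{\theta:\norm{\theta-\theta_0}\le\eps\sqrt m\}.
\]

\begin{lem}\label{lem:forward}
Let $m\ge Cn\ell$. Then w.h.p.\ $\norm{B_0}\le\kappa$, $\norm{W_0x_i}\le2\sqrt m$ for all $i$, and $\norm{\res(0)}^2\le Cn\ell$. On this event, throughout $\ball$, we have $\norm B\le(1+\kappa)/2$, equation~\eqref{eq:h} has a unique solution, $\norm{z_i}\le C$, and $h_i$ is $C$-Lipschitz in $\theta$.
\end{lem}

The proofs of all lemmas are in the appendix.

\subsection{Backward gradient computation}

A trajectory may remain on a kink of the ReLU, so we allow every choice of derivative there. Let $\partial\sigma(t)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $t<0$, $t=0$ or $t>0$. A \emph{pattern} at $\theta$ is a family of diagonal matrices $D_i,E_i$ with $(D_i)_{rr}\in\partial\sigma(h_{ir})$ and $(E_i)_{rr}\in\partial\sigma((Wx_i)_r)$. It determines the backward signals
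\[
p_i=(I-B^TD_i)^{-1}u,\qquad g_i=D_ip_i .
\]
It also determines a matrix $J$, whose $i$-th row has the following blocks for $A,W,u,v$:
\begin{equation}\label{eq:J}
\frac{\gamma}{\sqrt m}\,g_iz_i^T,\qquad \frac1{\sqrt m}E_i(g_i+v)x_i^T,\qquad z_i,\qquad \phi_i .
\end{equation}
Let $\Jac(\theta)$ be the convex hull of these matrices. Let $\Jac_\eps$ be the closed convex hull of $\bigcup_{\theta\in\ball}\Jac(\theta)$.

A \emph{gradient flow} is an absolutely continuous curve from $\theta_0$ such that, for almost every $t$, $\dot\theta=-J^T\res$ with some $J\in\Jac(\theta(t))$. \emph{Gradient descent} is the iteration $\theta(k+1)=\theta(k)-\alpha J_k^T\res(k)$, with any $J_k\in\Jac(\theta(k))$. This covers implicit differentiation with any convention $\sigma'(0)\in[0,1]$, and it covers Clarke subgradients \cite{bolte,bolteimplicit}.

\begin{lem}[Gradients]\label{lem:gradient}
On the event of Lemma~\ref{lem:forward}, the following hold.
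\begin{enumerate}
\item Throughout $\ball$, $\norm{p_i}\le C\sqrt m$. Every $J\in\Jac_\eps$ has $\norm J\le\Lambda:=C\sqrt n$.
\item Along any absolutely continuous curve in $\ball$, for almost every $t$, we have $\dot\res=J\dot\theta$ for all $J\in\Jac(\theta(t))$.
\item Let $\theta,\theta',\theta''\in\ball$ have mutual distances at most $a$. Let $\mathcal U$ be the set of preactivations that do not have the same strict sign at all three points. For every $J\in\Jac(\theta'')$,
\[
\norm{\res(\theta')-\res(\theta)-J(\theta'-\theta)}\le C\sum_{\mathsf h\in\mathcal U}|\mathsf h(\theta')-\mathsf h(\theta)|+Ca^2 .
\]
\end{enumerate}
\end{lem}

\section{Global Convergence of the Gradient Descent Method}

Call the initialization \emph{$(\eps,\mu)$-regular} if the event of Lemma~\ref{lem:forward} holds and
\begin{equation}\label{eq:regular}
JJ^T\succeq\mu I\ \text{ for all }J\in\Jac_\eps,\qquad 6\norm{\res(0)}\le\eps\sqrt{\mu m}.
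\end{equation}
Section~\ref{sec:cont} proves regularity at subquadratic width and deduces convergence of the flow. Section~\ref{sec:disc} treats discrete time.

\subsection{Continuous time analysis}\label{sec:cont}

Regularity implies convergence by the path-length argument of \cite{oymak}.

\begin{lem}\label{lem:flow}
If the initialization is $(\eps,\mu)$-regular, then a gradient flow exists on $[0,\infty)$. Every gradient flow stays in $\ball$, converges, and satisfies $\norm{\res(t)}^2\le e^{-2\mu t}\norm{\res(0)}^2$.
\end{lem}

To prove regularity, we start with the part of $z_i(0)$ that is predictable from $W_0$. Let $\zeta,\zeta'$ be independent $N(0,1)$ variables, and let $\Psi(t)=(\E\,\sigma(t\zeta+\sigma(\zeta'))^2)^{1/2}$. Since $\Psi$ is $1$-Lipschitz and $\Psi(0)>0$, there is a unique $\rho>0$ with $\rho=\gamma\Psi(\rho)$. Define
\[
F_\tau(t)=\E\,\sigma(\tau\zeta+\sigma(t)),\qquad \bar z_i=F_\rho(W_0x_i)/\sqrt m,
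\]
and let $\bar Z$ have rows $\bar z_i$.

\begin{lem}\label{lem:mean}
If $m\ge Cn\ell^2/\lambda_0$, then w.h.p.\ $G(0)\succeq\frac34\lambda_0I$ and $\bar Z\bar Z^T\succeq\frac18\lambda_0I$.
\end{lem}

The next three lemmas assume that
\begin{equation}\label{eq:standing}
\eps\le c\,n^{-1/4}\sqrt{\lambda_0/\ell},\qquad \eps^2m\ge Cn\ell^2 ,
\end{equation}
which implies the width conditions of Lemmas~\ref{lem:forward} and~\ref{lem:mean}. Put $\omega=C_0\sqrt{\ell/\lambda_0}$, where $C_0$ is a large constant depending on $\gamma$. We first construct reference preactivations $h_i^\circ$ and two families of test vectors.

\begin{lem}[Test Vectors]\label{lem:test}
Assume \eqref{eq:standing}. There are vectors $h_i^\circ,\xi_i,\psi_i\in\R^m$, determined by $(A_0,W_0)$, such that w.h.p.\ the following hold for all $i,j$.
\begin{enumerate}
\item $\norm{h_i(0)-h_i^\circ}\le C\eps\sqrt m$, and $\#\{r:|h^\circ_{ir}|\le\tau\}\le C(\tau+\eps)m$ for all $\tau\ge0$.
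\item The matrix $\Xi=[\xi_1,\dots,\xi_n]$ has $\norm\Xi\le C/\sqrt{\lambda_0}$. Throughout $\ball$, $\norm{\Xi^Tz_i-\mathbf 1_i}\le C\eps/\sqrt{\lambda_0}$.
\item $\norm{\psi_j}_\infty\le C\omega$ and $\norm{\psi_j}^2\le C\omega m$. The average $\frac1m\sum_r\psi_{jr}1\{h^\circ_{ir}>0\}$ is at least $c$ if $i=j$, and is $O(\omega\eps)$ if $i\ne j$.
\end{enumerate}
\end{lem}

For $\theta\in\ball$, let
\[
S_i=\{r:\ h_{ir}h^\circ_{ir}\le0\ \text{ or }\ h_{ir}(0)h^\circ_{ir}\le0\},\qquad f_i=|S_i|/m .
\]
Every pattern at $\theta$ agrees with $D_i^\circ=\diag(1\{h_i^\circ>0\})$ outside $S_i$. In the next lemma, the bound on a single $f_i$ is the familiar one from \cite{allenzhu}. The bound on the sum is what yields the exponent $3/2$.

\begin{lem}[Sign Changes]\label{lem:flips}
Assume \eqref{eq:standing}. Then w.h.p., for all $\theta\in\ball$ simultaneously,
\[
\max_if_i\le C\eps^{2/3},\qquad
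\sum_{i=1}^nf_i^2\le C\ell\Big(\frac{n\eps^2}{\lambda_0}+n^{2/3}\eps^{4/3}+n^{1/2}\eps^{2/3}\Big).
\]
\end{lem}

\begin{lem}[Gram Matrix of the Implicit Layer]\label{lem:gram}
Assume \eqref{eq:standing}. Then w.h.p.\ the following hold.
\begin{enumerate}
\item If $\eps\le c\lambda_0^{3/4}n^{-1/4}\ell^{-3}$, then the $A$-block $J_A$ of every $J\in\Jac_\eps$ satisfies $J_AJ_A^T\succeq c\lambda_0^{3/2}\ell^{-1/2}I$.
\item The diameter of $\Jac_\eps$ in operator norm is at most $C\sqrt{n\ell}\,\eps^{1/3}$.
\end{enumerate}
\end{lem}

\begin{thm}[Convergence Rate of Gradient Flow]\label{thm:flow}
Let Assumptions~\ref{as:init} and~\ref{as:data} hold, and let $\ell=\log(m/\delta)$. Suppose that either
\[
\text{(a)}\quad m\ge C\,\frac{n^{3/2}\ell^8}{\lambda_0^3},\quad \mu=\frac{c\lambda_0^{3/2}}{\sqrt\ell};
\qquad\text{or}\qquad
\text{(b)}\quad m\ge C\,\frac{n\norm X^2\ell^2}{\lambda_0^2},\quad \mu=\frac{\lambda_0}2 .
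\]
With probability at least $1-\delta$, a gradient flow exists for all time. Along every gradient flow the equilibrium equation has a unique solution, $\theta(t)$ converges to a global minimizer, and
\[
\norm{\hat y(t)-y}^2\le e^{-2\mu t}\norm{\hat y(0)-y}^2\qquad\text{for all }t\ge0 .
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:flow}, it suffices to check \eqref{eq:regular}. In each case the constant in the width is chosen last.

In case (a), take $\eps=c\lambda_0^{3/4}n^{-1/4}\ell^{-3}$. Then \eqref{eq:standing} holds, and Lemma~\ref{lem:gram}(i) gives $JJ^T\succeq J_AJ_A^T\succeq\mu I$.

In case (b), take $\eps\le c\sqrt{\lambda_0}/\norm X$. The $v$-block of any $J\in\Jac_\eps$ is within $\norm X\eps$ of $\Phi(0)$. By Lemma~\ref{lem:mean}, its least singular value is at least $\sqrt{\lambda_0/2}$. We use the largest such $\eps$.

In both cases $\eps^2\mu m\ge Cn\ell\ge36\norm{\res(0)}^2$.
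\end{proof}

Theorem~3.1 of \cite{gao} states the width $\tilde\Omega(n^2/\lambda_0^2)$. Its proof, through Lemma~3.5 of that paper, uses $m=\Omega(n\norm X^2\norm{\res(0)}^2/\lambda_0^3)$, and $\norm{\res(0)}^2$ is typically of order $n$. Up to logarithms, case (a) improves this requirement by the factor $\sqrt n\norm X^2$, and it improves the stated width whenever $\lambda_0\gg n^{-1/2}$. The cost is a rate of order $\lambda_0^{3/2}$ in place of $\lambda_0$. Case (b) recovers the stated width and rate for every $\lambda_0$, since $\norm X^2\le n$.

If the lines through the inputs make angles of at least $n^{-o(1)}$, then $\lambda_0=n^{-o(1)}$ (see Appendix~\ref{app:barrier}). For all such data the width falls from $n^{2+o(1)}$ to $n^{3/2+o(1)}$.

\begin{remark}
Case (a) uses only $J_A$. It therefore remains true, with the same proof, if any of $W,u,v$ are frozen. In particular it applies when only the implicit layer is trained.
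\end{remark}

\subsection{Discrete time analysis}\label{sec:disc}

Theorem~3.2 of \cite{gao} asserts convergence at quadratic width with step-size $O(\lambda_0/n^2)$. In the notation of that paper, the last step of its proof needs $\lambda_0-C_0c^2n-\alpha C_0^2c^4n^2\ge\lambda_0/2$ for a large constant $C_0$. No $\alpha>0$ satisfies this inequality, so we do not rely on that theorem.

The obstacle is that a step across a kink makes an error of first order in $\alpha$. We group the steps into windows and choose the window length by a pigeonhole argument over scales, in the spirit of quantitative differentiation \cite{cheeger}. The average Jacobian of a window lies in $\Jac_\eps$, which is why \eqref{eq:regular} is required on the whole convex hull.

\begin{lem}\label{lem:gd}
Let the initialization be $(\eps,\mu)$-regular, with $m\ge\max\{C,n,1/\mu\}$. Suppose that either
\begin{enumerate}
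\item $0<\alpha\le\exp(-m^{11})$, or
\item $0<\alpha\le1/(2\Lambda^2)$ and $\Jac_\eps$ has diameter at most $\sqrt\mu/4$.
\end{enumerate}
Then gradient descent stays in $\ball$, converges, and satisfies $\norm{\res(k)}^2\le2e^{-\alpha\mu k}\norm{\res(0)}^2$.
\end{lem}

\begin{thm}[Convergence Rate of Gradient Descent]\label{thm:gd}
Let Assumptions~\ref{as:init} and~\ref{as:data} hold. Suppose that either
\begin{enumerate}
\item $m$ and $\mu$ are as in case (a) or (b) of Theorem~\ref{thm:flow}, and $0<\alpha\le\exp(-m^{11})$; or
\item $m\ge Cn^4\ell^5/\lambda_0^4$, $\mu=\lambda_0/2$, and $0<\alpha\le c/n$.
\end{enumerate}
With probability at least $1-\delta$, the equilibrium equation has a unique solution at every iterate, $\theta(k)$ converges to a global minimizer, and
\[
\norm{\hat y(k)-y}^2\le2e^{-\alpha\mu k}\norm{\hat y(0)-y}^2\qquad\text{for all }k\ge0 .
\]
\end{thm}

\begin{proof}
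In case (i), regularity was proved for Theorem~\ref{thm:flow}. In case (ii), take $\eps=c(\lambda_0/(n\ell))^{3/2}$. Then $\eps^2m\ge Cn\ell^2/\lambda_0$, so \eqref{eq:standing} holds, and the argument for case (b) gives regularity. Lemma~\ref{lem:gram}(ii) bounds the diameter by $\sqrt\mu/4$. In both cases Lemma~\ref{lem:gd} applies.
\end{proof}

\section{A Worst-Case Example}

The proof in \cite{gao} keeps $\lambda_{\min}(G)\ge\lambda_0/2$ on a ball around $W_0$ that contains the trajectory. The available bounds on the trajectory give a radius of order at least $\sqrt n$. The next result shows that this method cannot give a subquadratic exponent for all data. It is a limit on the method and does not say that training fails.

\begin{prop}\label{prop:barrier}
Fix $\eta\in(0,1/3)$. There is a sequence of data sets satisfying Assumption~\ref{as:data}, with $n\to\infty$ and $\lambda_0=n^{-o(1)}$, that has the following property. For any $m\le n^{2-3\eta}$, with probability $1-o(1)$ there is a matrix $W$ such that
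\[
\norm{W-W_0}_F^2\le n^{1-\eta}\qquad\text{and}\qquad\lambda_{\min}(G(W))\le n^{-\eta}=o(\lambda_0).
\]
\end{prop}

The inputs are a normalized integer grid. One oscillating direction in $\R^n$ is carried almost entirely by a fraction $n^{\eta-1+o(1)}$ of the first-layer units, and these units are cheap to remove. On the same data, Theorem~\ref{thm:flow} gives convergence at width $n^{3/2+o(1)}$.

\section{Related works}

Kawaguchi \cite{kawaguchi} proved global convergence for implicit layers with linear activation. The closest work to ours is \cite{gao}, whose model and contraction argument we use. Gao and Gao \cite{gaoa} removed the skip connection to the output. They obtained linear width for a rescaled initialization with $A_0\ge0$ entrywise and zero output weights, and quadratic width for half-normal $A_0$. In \cite{gaob} they trained only the implicit layer, at width of order $n^4$. Ling et al.\ \cite{ling} treated Gaussian equilibrium models with linear input injection. They need width of order $n^2$ for the initial Gram matrix and $n^3$ for convergence. Truong \cite{truong} extended that analysis to smooth activations.

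For two-layer ReLU networks on arbitrary data, Munteanu et al.\ \cite{munteanu} obtain quadratic width with a coupled initialization. Subquadratic widths are known for shallow networks with smooth activation \cite{song}, and for shallow ReLU networks with random sub-Gaussian inputs and LeCun scaling \cite{polaczyk}. The latter paper also passes from a differential inclusion to discrete steps. Its step-size is non-constructive and depends on the target accuracy, whereas ours is explicit and works for all accuracies. Tsipory et al.\ \cite{tsipory} control the tangent kernel of smooth deep networks by adding Langevin noise. These results do not cover weight-tied ReLU networks.

Several of our tools come from earlier work. Conditioning a Gaussian matrix on adaptive queries goes back to Bolthausen \cite{bolthausen} and was applied to equilibrium models in \cite{ling}. Hermite expansions and matrix Chernoff bounds are standard for feature Gram matrices \cite{daniely,nguyen}. Separating points with band-limited test functions is a classical idea \cite{ingham}. The new ingredients are the product test of Lemma~\ref{lem:gram}, the collective bound of Lemma~\ref{lem:flips}, and the example of Proposition~\ref{prop:barrier}.

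\section{Conclusion and Future Work}

A randomly initialized ReLU implicit network can be trained to zero loss at width $\tilde O(n^{3/2}/\lambda_0^3)$, with no distributional assumption on the data. The gain over quadratic width comes from the implicit layer. Two questions remain open. We do not know whether nearly linear width suffices for arbitrary data. We also do not know whether gradient descent converges with an inverse-polynomial step-size at subquadratic width, so Theorem~\ref{thm:gd}(i) gives no polynomial bound on the number of iterations.

\appendix
\section{Appendix}

We use the following standard facts. Unless another source is given, they are in \cite{vershynin}.
\begin{itemize}[leftmargin=*]
\item \emph{Gaussian concentration.} A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Kt$ with probability at most $2e^{-ct^2}$. A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $2e^{-ct^2}$.
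\item \emph{Hoeffding.} A sum of independent variables with $|X_r|\le a_r$ deviates from its mean by more than $t\norm a$ with probability at most $2e^{-t^2/2}$.
\item \emph{Hanson--Wright.} For a vector $u$ of independent uniform signs, $|u^TMu-\tr M|\le C(\sqrt t\norm M_F+t\norm M)$ with probability at least $1-2e^{-t}$.
\item \emph{Matrix Chernoff} \cite{tropp}. Let $M$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\E M\succeq\lambda I$. For $t\in[0,1]$, $\pb\{\lambda_{\min}(M)\le(1-t)\lambda\}\le ne^{-t^2\lambda/(2R)}$.
\item \emph{Nets.} A subset of a ball of radius $R$ in $\R^N$ contains a $t$-net of size at most $(1+2R/t)^N$. A set of $m\times n$ matrices of rank at most $k$ and Frobenius norm at most $R$, with $R\ge1$, contains a Frobenius $1$-net of size at most $(CR)^{(m+n+1)k+1}$. The latter follows from \cite[Lemma 3.1]{candes} by also discretizing the norm.
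\end{itemize}

\subsection{Proof of Lemma~\ref{lem:forward}}

The bounds on $B_0$ and $W_0x_i$ follow from Gaussian concentration, since $\kappa/\gamma>2$. On $\ball$ we have $\norm B\le\kappa+\eps\le(1+\kappa)/2$. Thus $h\mapsto B\sigma(h)+\sigma(Wx_i)$ is a contraction, and its fixed point satisfies $\norm{h_i}\le C\norm{Wx_i}\le C\sqrt m$. Subtracting \eqref{eq:h} at two points of $\ball$ gives
\[
\norm{h_i'-h_i}\le C\big(\norm{A'-A}\norm{z_i}+\norm{W'-W}\big)\le C\norm{\theta'-\theta}.
\]
Finally, $(u_0,v_0)$ is independent of $(z_i(0),\phi_i(0))$. By Hoeffding's inequality, w.h.p.\ $|\hat y_i(0)|\le C\sqrt\ell$ for all $i$. \qed

\subsection{Proof of Lemma~\ref{lem:gradient}}

By convexity, it suffices to treat matrices $J$ that come from a pattern.

(i) We have $\norm{(I-B^TD_i)^{-1}}\le C$ and $\norm u,\norm v\le2\sqrt m$. So $\norm{p_i}\le C\sqrt m$, and each row \eqref{eq:J} has norm at most $C$.

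(ii) An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, for almost every $t$ and every pattern, $\frac d{dt}\sigma(h_i)=D_i\dot h_i$ and $\frac d{dt}\sigma(Wx_i)=E_i\dot Wx_i$. Differentiating \eqref{eq:h} gives
\[
(I-BD_i)\dot h_i=\gamma\dot Az_i+E_i\dot Wx_i .
\]
Now differentiate $\hat y_i$ and use $u^TD_i(I-BD_i)^{-1}=g_i^T$.

(iii) Let $\Delta$ denote the increment from $\theta$ to $\theta'$, and let $D_i,E_i$ be a pattern at $\theta''$. Then $\Delta\sigma(h_i)=D_i\Delta h_i+\varrho_i$ and $\Delta\sigma(Wx_i)=E_i\Delta Wx_i+\varrho_i'$. A coordinate of $\varrho_i$ or $\varrho_i'$ vanishes unless its preactivation $\mathsf h$ is in $\mathcal U$, and then its size is at most $|\Delta\mathsf h|$. Expanding the bilinear term about $\theta''$ gives
\[
\Delta\big(B\sigma(h_i)\big)=B''\Delta\sigma(h_i)+(\Delta B)\sigma(h_i'')+O(a^2/\sqrt m).
\]
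The two bilinear terms of $\hat y_i$ have the same expansion, with the same error. The computation in (ii) now gives
\[
\Delta\hat y_i=(J\Delta\theta)_i+O\big(\norm{\varrho_i}+\norm{\varrho_i'}+a^2/\sqrt m\big).
\]
Take the Euclidean norm over $i$ and use $n\le m$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

On $\ball$, the map $\theta\mapsto\{-J^T\res:J\in\Jac(\theta)\}$ is bounded and upper semicontinuous, with nonempty compact convex values. Solutions therefore exist and extend until they reach the boundary \cite[Chapter 2]{aubin}. While $\res\ne0$, Lemma~\ref{lem:gradient}(ii) gives, almost everywhere,
\[
\frac d{dt}\norm\res=-\frac{\norm{J^T\res}^2}{\norm\res}\le-\max\big\{\mu\norm\res,\ \sqrt\mu\,\norm{\dot\theta}\big\}.
\]
Once $\res=0$ the curve is constant. This proves the decay. It also bounds the length of the curve by $\norm{\res(0)}/\sqrt\mu<\eps\sqrt m$, so the curve never reaches the boundary and it converges. \qed

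\subsection{Proof of Lemma~\ref{lem:mean}}

Let $\varphi$ be the $N(0,1)$ density, $\varphi_\rho$ the $N(0,\rho^2)$ density, and $\mathrm{He}_k=(-1)^k\varphi^{(k)}/\varphi$. For $F\in L^2(\varphi)$, write $\hat F_k=\int F\,\mathrm{He}_k\,\varphi$. The Hermite expansion \cite{daniely} states that
\begin{equation}\label{eq:hermite}
K_F:=\E\big[F(Xw)F(Xw)^T\big]=\sum_{k\ge0}\frac{\hat F_k^2}{k!}(XX^T)^{\circ k}.
\end{equation}
Each entrywise power $(XX^T)^{\circ k}$ is positive semidefinite.

Take $F=F_\rho$. We claim that $|\hat F_k|\ge\frac12|\hat\sigma_k|$ for every $k$. For $k=0$ and $k=1$, this follows from $F\ge\sigma$ and $F'\ge\sigma'/2$. For $k\ge2$, integration by parts gives $\hat\sigma_k=(-1)^k\varphi^{(k-2)}(0)$, which vanishes for odd $k$. As a distribution, $F''$ is a point mass $\frac12$ at zero plus $1\{t>0\}\varphi_\rho(t)$. So for even $k\ge2$,
\[
\hat F_k=\tfrac12\varphi^{(k-2)}(0)+\tfrac12\big(\varphi^{(k-2)}*\varphi_\rho\big)(0)=\tfrac12\Big(1+(1+\rho^2)^{-(k-1)/2}\Big)\hat\sigma_k .
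\]
This proves the claim, and hence $K_{F_\rho}\succeq G^\infty/4$.

Now let $F$ be $\sigma$ or $F_\rho$. The matrix to be bounded is the average of $m$ independent copies of $F(Xw)F(Xw)^T$. Replace a copy by zero when $\norm{Xw}_\infty>C\sqrt\ell$. This can only decrease the average. Since $|F(t)|\le C+|t|$, it changes the mean by at most $m^{-2}\le\lambda_0/40$, and the truncated copies have norm at most $Cn\ell$. By the matrix Chernoff bound with $t=0.1$, the least eigenvalue is w.h.p.\ at least $0.81\lambda_{\min}(K_F)$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

\textbf{Step 1: exposing the forward pass.}
Let $z_i^0=0$ and $z_i^{k+1}=\sigma(\gamma A_0z_i^k+\sigma(W_0x_i))/\sqrt m$. Choose $k_0=\lceil C\ell\rceil$ so that $\norm{z_i^{k_0}-z_i(0)}\le m^{-3}$ on the event of Lemma~\ref{lem:forward}. Put $N=n(k_0+1)$. By \eqref{eq:standing},
\begin{equation}\label{eq:N}
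N\ell\le\eps^2m .
\end{equation}
Apply Gram--Schmidt to the list
\[
\bar z_1,\dots,\bar z_n,\quad z_1^1,\dots,z_n^1,\quad\dots,\quad z_1^{k_0},\dots,z_n^{k_0}.
\]
When a vector is in the span of the directions already chosen, use the first standard basis vector outside that span in its place. This produces $Q=[q_1,\dots,q_N]$ with orthonormal columns. Let $\Gamma=A_0Q$.

Each $q_{k+1}$ is a function of $W_0,A_0q_1,\dots,A_0q_k$. By induction, given these variables, $A_0$ is standard Gaussian on the orthogonal complement of $q_1,\dots,q_k$. So $\Gamma$ is a standard Gaussian matrix independent of $W_0$, and $Q$ is a function of $(W_0,\Gamma)$.

Take a fresh standard Gaussian $m\times N$ matrix $\Gamma'$ and set $A'=A_0(I-QQ^T)+\Gamma'Q^T$. Then $A'$ is standard Gaussian and independent of $(W_0,\Gamma)$. With $B'=\gamma A'/\sqrt m$,
\begin{equation}\label{eq:split}
B_0=B'+\Big(\frac{\gamma}{\sqrt m}\Gamma-B'Q\Big)Q^T .
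\end{equation}
W.h.p.\ $\norm{B'}\le\kappa$ and $\norm\Gamma\le C\sqrt m$.

For $a\in\R^N$, write
\[
h_i[a]=\gamma\Gamma a+\sigma(W_0x_i),\qquad z_i[a]=\sigma(h_i[a])/\sqrt m .
\]
Let $a_i=Q^Tz_i^{k_0}$, a function of $(W_0,\Gamma)$. Since $z_i^{k_0}=Qa_i$,
\begin{equation}\label{eq:approx}
\norm{h_i(0)-h_i[a_i]}\le m^{-2},\qquad \norm{Qa_i-z_i[a_i]}\le2m^{-2},\qquad\norm{a_i}\le C .
\end{equation}

\textbf{Step 2: locating $a_i$.}
Let $Q_1$ consist of the first $n$ columns of $Q$. It depends only on $W_0$, and its range contains every $\bar z_i$. We claim that w.h.p., for all $i$ and all $\norm a\le C$,
\begin{equation}\label{eq:unif}
\big|\norm{z_i[a]}-\Psi(\gamma\norm a)\big|\le C\eps,\qquad
\big\|Q_1^T\big(z_i[a]-F_{\gamma\norm a}(W_0x_i)/\sqrt m\big)\big\|\le C\eps .
\end{equation}
For fixed $a$, the variable $\norm{z_i[a]}$ is a $C/\sqrt m$-Lipschitz function of $(\Gamma,W_0)$, and its second moment is $\Psi(\gamma\norm a)^2$. For a fixed unit vector $b$, given $W_0$, the variable $\inn{Q_1b}{z_i[a]}$ is $C/\sqrt m$-Lipschitz in $\Gamma$. Its mean is $\inn{Q_1b}{F_{\gamma\norm a}(W_0x_i)}/\sqrt m$.

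In either case, a deviation of $K\eps$ has probability at most $2e^{-cK^2\eps^2m}$ for large $K$. By \eqref{eq:N}, we can take a union bound over $i$, an $\eps$-net for $a$ and a $\frac12$-net for $b$, which together have $e^{CN\ell}$ elements. All quantities in \eqref{eq:unif} are $C$-Lipschitz in $a$, so the claim follows.

Apply \eqref{eq:unif} at $a=a_i$ and use \eqref{eq:approx}. The first bound gives $|\norm{a_i}-\Psi(\gamma\norm{a_i})|\le C\eps$. Since $\gamma\Psi$ is a contraction, $|\gamma\norm{a_i}-\rho|\le C\eps$. The function $F_\tau$ is $1$-Lipschitz in $\tau$, so the second bound gives
\begin{equation}\label{eq:proj}
\norm{Q_1^T(z_i(0)-\bar z_i)}\le C\eps .
\end{equation}

Define $\Xi=\bar Z^T(\bar Z\bar Z^T)^{-1}$. By Lemma~\ref{lem:mean}, $\norm\Xi\le\sqrt{8/\lambda_0}$. Also $\Xi^T\bar z_i=\mathbf 1_i$ and $\Xi^T=\Xi^TQ_1Q_1^T$. On $\ball$ we have $\norm{z_i-z_i(0)}\le C\eps$, so \eqref{eq:proj} proves (ii).

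\textbf{Step 3: the reference preactivations.}
Fix an $\eps$-net $\mathcal N$ of the ball of radius $C$ in $\R^{N-n}$, with $|\mathcal N|\le e^{CN\ell}$. A \emph{candidate} for sample $i$ is a vector $a=(Q_1^T\bar z_i,a')$ with $a'\in\mathcal N$ and $\rho/2\le\gamma\norm a\le2\rho$. The set of candidates depends only on $W_0$.

Let $a_i^\circ=(Q_1^T\bar z_i,a_i')$, where $a_i'\in\mathcal N$ is nearest to the last $N-n$ coordinates of $a_i$. By Step 2, w.h.p.\ $\norm{a_i-a_i^\circ}\le C\eps$ and $a_i^\circ$ is a candidate. Define $h_i^\circ=h_i[a_i^\circ]$. Then
\begin{equation}\label{eq:href}
h_i(0)-h_i^\circ=\gamma\Gamma(a_i-a_i^\circ)+O(m^{-2}),
\end{equation}
which proves the first half of (i).

Given $W_0$ and a fixed candidate $a$, the coordinates of $h_i[a]$ are independent and have densities bounded by $C$. By Hoeffding's inequality and \eqref{eq:N}, w.h.p.\ $\#\{r:|h_i[a]_r|\le\tau\}\le C\tau m$ for all $i$, all candidates and all $\tau\in\{\eps,2\eps,4\eps,\dots\}$. Only the $O(\ell)$ values $\tau\le1$ need a union bound. This proves the second half of (i).

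\textbf{Step 4: independent noise for each sample.}
Split $\Gamma=[\Gamma_1,\Gamma_2]$ after column $n$. Given $W_0$, the rows of $\gamma\Gamma_1Q_1^T\bar Z^T$ are independent $N(0,\gamma^2\bar Z\bar Z^T)$ vectors. Put $\varsigma=\gamma\sqrt{\lambda_0/8}$. On the event of Lemma~\ref{lem:mean}, their covariance is at least $\varsigma^2I$. After enlarging the probability space, we can therefore write
\[
(\gamma\Gamma_1Q_1^T\bar z_i)_r=\varsigma\zeta_{ir}+\zeta'_{ir},
\]
where the $\zeta_{ir}$ are i.i.d.\ $N(0,1)$ and independent of $\mathcal F=(W_0,\zeta',\Gamma_2,A')$. For every fixed candidate $a$ for sample $i$,
\begin{equation}\label{eq:private}
h_i[a]_r=\varsigma\zeta_{ir}+(\text{a function of }\mathcal F).
\end{equation}

\textbf{Step 5: the vectors $\psi_j$.}
Fix a real even Schwartz function $\chi_0$ with $\chi_0(0)=1$ whose Fourier transform is supported in $[-2,-1]\cup[1,2]$. Put $\chi=-\chi_0'$, so that $\int_0^\infty\chi=1$. Define
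\[
\psi(t)=\omega\chi(\omega t),\qquad \psi_{jr}=\psi(h^\circ_{jr}).
\]
Clearly $\norm{\psi_j}_\infty\le C\omega$. By (i), the decay of $\chi$, and $\omega\eps\le1$,
\[
\norm{\psi_j}^2\le C\omega^2\sum_{k\ge0}4^{-k}\,\#\{r:|h_{jr}^\circ|\le2^k/\omega\}\le C\omega m .
\]

Fix candidates $a$ for $i$ and $\tilde a$ for $j$, with $a=\tilde a$ if $i=j$. Given $W_0$, the variables $\psi(h_j[\tilde a]_r)1\{h_i[a]_r>0\}$ are independent over $r$ and bounded by $C\omega$. By Hoeffding's inequality and \eqref{eq:N}, w.h.p.\ their average is within $C\omega\eps$ of its mean, for all choices of $i,j,a,\tilde a$. It remains to estimate the means.

If $i\ne j$, integrate first over $\zeta_{jr}$, which does not appear in $h_i[a]_r$. The Fourier transform of $\psi$ is bounded and is supported on frequencies of size between $\omega$ and $2\omega$. For large $C_0$ and every $t$,
\[
|\E\,\psi(t+\varsigma\zeta_{jr})|\le C\omega e^{-\varsigma^2\omega^2/2}\le C\omega/m\le C\omega\eps .
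\]

If $i=j$, let $\pi_r$ be the density of $N(\sigma(W_0x_i)_r,\gamma^2\norm a^2)$. It is $C$-Lipschitz, so the mean of the $r$-th term is
\[
\int_0^\infty\chi(t)\pi_r(t/\omega)\,dt=\pi_r(0)+O(1/\omega).
\]
Since $\norm{W_0x_i}\le2\sqrt m$, at least half of the units have $|(W_0x_i)_r|\le3$, and these have $\pi_r(0)\ge c$. For large $C_0$, the average of the means is thus bounded below by a constant. By \eqref{eq:standing}, $\omega\eps$ is as small as we like. This proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:flips}}

We keep the notation of Appendix~\ref{app:test}. Put $\Delta_i=h_i-h_i(0)$ and $\Delta_i^\circ=h_i(0)-h_i^\circ$. Both have norm at most $C\eps\sqrt m$, and
\begin{equation}\label{eq:flip}
|h_{ir}^\circ|\le|\Delta_{ir}|+|\Delta^\circ_{ir}|\qquad\text{for }r\in S_i .
\end{equation}
By Lemma~\ref{lem:test}(i), $f_i\le C(\tau+\eps)+C\eps^2/\tau^2$ for every $\tau>0$. The choice $\tau=\eps^{2/3}$ proves the first claim. The second claim takes four steps.

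\textbf{Step 1: small blocks of the resolvent.}
Let $R_i=(I-B'D_i^\circ)^{-1}$ and $T_i=R_iB'$, so that $R_i=I+T_iD_i^\circ$. We claim that w.h.p., for all $i$ and all sets $S$ of units,
\begin{equation}\label{eq:blocks}
\norm{P_ST_iP_S}+\norm{P_ST_iQ}+\frac{\norm{P_S\Gamma}+\norm{P_SR_i\Gamma}}{\sqrt m}\le C\sqrt{\frac{\ell(|S|+N)}m}.
\end{equation}

Condition on $(W_0,\Gamma)$. This fixes $D=D_i^\circ$ and leaves $A'$ standard Gaussian. Let $\tilde T$ be defined like $T_i$, but with $B'$ replaced by its Frobenius projection onto the convex set $\{\norm\cdot\le\kappa\}$. Then $\tilde T$ is bounded, is $C/\sqrt m$-Lipschitz in $A'$, and equals $T_i$ when $\norm{B'}\le\kappa$.

Conjugation by a diagonal sign matrix preserves the law of $B'$, fixes $D$, and commutes with the projection. Hence $\E\tilde T$ is diagonal. To bound its entries, let $b^T$ be row $r$ of $B'$, and let $B^{(r)}$ be $B'$ with that row set to zero. Suppose $\norm{B'}\le\kappa$. Then $\norm{B^{(r)}}\le\kappa$. The identity $T_i=B'(I-DB')^{-1}$ and the resolvent identity give
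\[
(T_i)_{rr}=\big(1+D_{rr}(T_i)_{rr}\big)\,b^T(I-DB^{(r)})^{-1}\mathbf 1_r .
\]
The first factor is bounded. Given $B^{(r)}$ of norm at most $\kappa$, the second is a centered Gaussian of variance at most $C/m$. Since $\pb\{\norm{B'}>\kappa\}\le2e^{-cm}$, we get $\norm{\E\tilde T}\le C/\sqrt m$.

By Gaussian concentration, for fixed unit vectors $a,a'$ and $t\ge1$,
\[
\pb\{|a^T\tilde Ta'|>Ct/\sqrt m\}\le2e^{-t^2}.
\]
Let $a$ run over a $\frac14$-net of the unit sphere in the range of $P_S$. Let $a'$ run over such nets in the ranges of $P_S$, $Q$ and $D\Gamma$. Take $t=C\sqrt{\ell(|S|+N)}$, and use a union bound over the nets, over $i$, and over the at most $m^{|S|}$ sets of each size. This bounds $P_ST_iP_S$, $P_ST_iQ$ and $P_ST_iD\Gamma/\sqrt m$ as required. The Gaussian norm bound and the same union over $S$ handle $P_S\Gamma$. Since $R_i\Gamma=\Gamma+T_iD\Gamma$, this proves \eqref{eq:blocks}.

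\textbf{Step 2: a short description of the perturbation.}
By \eqref{eq:h},
\begin{equation}\label{eq:diff}
\Delta_i=B_0\big(\sigma(h_i)-\sigma(h_i(0))\big)+b_i,\qquad
b_i=\gamma(A-A_0)z_i+\sigma(Wx_i)-\sigma(W_0x_i).
\end{equation}
The $m\times n$ matrices $\gamma(A-A_0)Z^T$ and $(W-W_0)X^T$ have columns of norm at most $C\eps\sqrt m$. Their nuclear norms are at most $C\eps\sqrt{mn}$, because the nuclear norm of a product is at most the product of the Frobenius norms.

Let $k=\lceil\sqrt n\rceil$, and truncate each singular value decomposition at rank $k$. This does not increase the norm of any column. The squared Frobenius error is at most the squared nuclear norm divided by $k$, hence at most $C\eps^2m\sqrt n$.

Fix, independently of all randomness, a Frobenius $1$-net $\mathcal M$ inside the set of matrices of rank at most $k$ whose columns have norm at most $C\eps\sqrt m$. We may take $|\mathcal M|\le e^{Cm\sqrt n\,\ell}$. For $U,U'\in\mathcal M$, with columns $U_i,U_i'$, put
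\[
\tilde b_i=U_i+\sigma(W_0x_i+U_i')-\sigma(W_0x_i),\qquad t_i=R_i\tilde b_i .
\]
Then $\norm{t_i}\le C\eps\sqrt m$. For each $\theta\in\ball$, we can choose $U,U'$ so that the numbers $\eta_i=\norm{b_i-\tilde b_i}/\sqrt m$ satisfy
\begin{equation}\label{eq:eta}
\sum_i\eta_i^2\le C\eps^2\sqrt n .
\end{equation}

\textbf{Step 3: a union bound over descriptions.}
Let $Y_i=\#\{r:|h_{ir}^\circ|\le2|t_{ir}|\}$ and $Y_*=C\eps m\sqrt{\ell/\lambda_0}$. We claim that w.h.p., for all $U,U'\in\mathcal M$,
\begin{equation}\label{eq:excess}
\sum_i(Y_i-Y_*)_+\le Cm\sqrt n\,\ell .
\end{equation}

Fix $U,U'$ and one candidate for each sample. For this step only, define $h_i^\circ,D_i^\circ,R_i,t_i,Y_i$ from these fixed candidates. Put $K=C\sqrt\ell$, and let $Y_i'$ count only those units in $Y_i$ for which $|\zeta_{ir}|\le K$.

Condition on $\mathcal F$, with $\norm{B'}\le\kappa$, and on the signs of all the $h_{ir}^\circ$. The vectors $t_i$ are now fixed, because they depend on $\zeta$ only through these signs. By \eqref{eq:private}, the $\zeta_{ir}$ remain independent, and each is conditioned on a half-line.

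For $\zeta\sim N(0,1)$, any real $b$ and any $t\ge0$,
\[
\pb\{|\zeta-b|\le t,\ |\zeta|\le K\mid\zeta>b\}\le CKt .
\]
Indeed, if $b\le0$, the conditioning event has probability at least $\frac12$. If $0<b\le K$, use $\varphi(b)/\pb\{\zeta>b\}\le b+1$. If $b>K$, the probability is zero. By symmetry, the same bound holds given $\zeta<b$.

So the $Y_i'$ are conditionally independent sums of independent Bernoulli variables, with means at most $CK\norm{t_i}_1/\varsigma\le Y_*/2$. Hence $\E e^{Y_i'}\le e^{Y_*}$ and $\E e^{(Y_i'-Y_*)_+}\le2$. It follows that
\[
\pb\Big\{\sum_i(Y_i'-Y_*)_+\ge t\Big\}\le2^ne^{-t}.
\]
By \eqref{eq:N} and \eqref{eq:standing}, $nN\ell\le n\eps^2m\le m\sqrt n$. The number of choices is therefore $|\mathcal N|^n|\mathcal M|^2\le e^{Cm\sqrt n\,\ell}$, and a union bound with $t=Cm\sqrt n\,\ell$ covers them all. It covers in particular the actual candidates $a_i^\circ$. Finally, w.h.p.\ all $|\zeta_{ir}|\le K$, and then $Y_i=Y_i'$ for every choice. This proves \eqref{eq:excess}.

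\textbf{Step 4: the nonlinear remainder.}
Fix $\theta\in\ball$, and take $U,U'$ as in \eqref{eq:eta}. Write
\[
\sigma(h_i)-\sigma(h_i(0))=D_i^\circ\Delta_i+\varrho_i .
\]
The vector $\varrho_i$ is supported on $S_i$, and $\norm{\varrho_i}\le\norm{\Delta_i}$. Substitute \eqref{eq:split} into \eqref{eq:diff} and solve for $\Delta_i$:
\[
\Delta_i-t_i=T_i\varrho_i+\Big(\frac\gamma{\sqrt m}R_i\Gamma-T_iQ\Big)Q^T\big(\sigma(h_i)-\sigma(h_i(0))\big)+R_i(b_i-\tilde b_i).
\]
Suppose that $f_i\ge\eps$, so that $|S_i|\ge N$. Apply \eqref{eq:blocks} with $S=S_i$ to this identity and to \eqref{eq:href}. We obtain
\[
\norm{P_{S_i}(\Delta_i-t_i)}+\norm{P_{S_i}\Delta_i^\circ}\le C\sqrt m\,\big(\eps\sqrt{\ell f_i}+\eta_i\big).
\]
Therefore at least half of the units $r\in S_i$ satisfy
\[
|\Delta_{ir}-t_{ir}|+|\Delta_{ir}^\circ|\le\tau_i:=C\big(\eps\sqrt\ell+\eta_i/\sqrt{f_i}\big).
\]
By \eqref{eq:flip}, each of these units has $|h_{ir}^\circ|\le2|t_{ir}|$ or $|h_{ir}^\circ|\le2\tau_i$. Lemma~\ref{lem:test}(i) gives $f_i\le2Y_i/m+C\tau_i$. Solving for $f_i$ yields
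\[
f_i\le C\big(Y_i/m+\eps\sqrt\ell+\eta_i^{2/3}\big),
\]
and this bound is trivial when $f_i<\eps$. Combining it with $f_i\le C\eps^{2/3}$ gives
\[
f_i^2\le C\Big(\frac{\eps^2\ell}{\lambda_0}+\eta_i^{4/3}+\eps^{2/3}\,\frac{(Y_i-Y_*)_+}m\Big).
\]
By H\"older's inequality and \eqref{eq:eta}, $\sum_i\eta_i^{4/3}\le Cn^{2/3}\eps^{4/3}$. Sum over $i$ and use \eqref{eq:excess}. \qed

\subsection{Proof of Lemma~\ref{lem:gram}}

\textbf{Step 1: the reference backward pass.}
Put
\[
p_i^\circ=(I-B_0^TD_i^\circ)^{-1}u_0,\qquad g_i^\circ=D_i^\circ p_i^\circ,\qquad
s_j=\diag(\psi_j)u_0,\qquad s_{ij}=(I-B_0D_i^\circ)^{-1}s_j .
\]
The matrices applied to $u_0$ here are independent of $u_0$. By Hoeffding's inequality, w.h.p., for all $i,j$,
\begin{equation}\label{eq:flat}
\norm{p_i^\circ}_\infty\le C\sqrt\ell,\qquad\norm{s_{ij}}_\infty\le C\omega\sqrt\ell .
\end{equation}
Also $\norm{s_{ij}}\le C\omega\sqrt m$. By the Hanson--Wright inequality, w.h.p.
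\[
\inn{s_j}{g_i^\circ}=\tr\big[\diag(\psi_j)D_i^\circ(I-B_0^TD_i^\circ)^{-1}\big]+O(\omega\sqrt{m\ell}).
\]
By \eqref{eq:split}, $B_0-B'$ has rank at most $N$. Replacing $B_0$ by $B'$ therefore changes the trace by $O(\omega N)$. The transpose of $D_i^\circ(I-B'^TD_i^\circ)^{-1}$ is $D_i^\circ+D_i^\circ T_iD_i^\circ$. By \eqref{eq:blocks} with $|S|=1$ and \eqref{eq:N}, the diagonal entries of $T_i$ are $O(\eps)$. Hence
\begin{equation}\label{eq:ref}
\frac1m\inn{s_j}{g_i^\circ}=\frac1m\sum_r\psi_{jr}1\{h_{ir}^\circ>0\}+O(\omega\eps).
\end{equation}

\textbf{Step 2: perturbing the backward pass.}
Fix $\theta\in\ball$ and a pattern at $\theta$. Subtracting $p_i^\circ=u_0+B_0^Tg_i^\circ$ from $p_i=u+B^Tg_i$ gives
\[
(I-B^TD_i)(p_i-p_i^\circ)=B^T(D_i-D_i^\circ)p_i^\circ+(u-u_0)+(B-B_0)^Tg_i^\circ .
\]
The matrix $D_i-D_i^\circ$ is supported on $S_i$. So \eqref{eq:flat} implies
\begin{equation}\label{eq:gdiff}
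\norm{p_i-p_i^\circ}+\norm{g_i-g_i^\circ}+\norm{P_{S_i}p_i}\le C\sqrt m\,\big(\sqrt{\ell f_i}+\eps\big).
\end{equation}
The same two equations also give
\[
(I-D_i^\circ B_0^T)(g_i-g_i^\circ)=(D_i-D_i^\circ)p_i+D_i^\circ\big(u-u_0+(B-B_0)^Tg_i\big).
\]
Take the inner product with $s_{ij}$. The left side becomes $\inn{s_j}{g_i-g_i^\circ}$, so
\begin{equation}\label{eq:leak}
|\inn{s_j}{g_i-g_i^\circ}|\le\norm{P_{S_i}s_{ij}}\norm{P_{S_i}p_i}+C\omega\eps m\le C\omega m(\ell f_i+\eps).
\end{equation}

\textbf{Step 3: the product test.}
Define a linear map $V:\R^n\to\R^{m\times m}$ by
\[
Vb=\frac1{\gamma\sqrt m}\sum_jb_j\,s_j\xi_j^T .
\]
It does not depend on $\theta$. Bounding one row at a time and using Lemma~\ref{lem:test},
\begin{equation}\label{eq:V}
\norm{Vb}_F^2\le\frac{\norm\Xi^2}{\gamma^2m}\sum_{r,j}b_j^2\psi_{jr}^2\le\frac{C\omega}{\lambda_0}\norm b^2 .
\end{equation}
By \eqref{eq:J}, the $n\times n$ matrix $J_AV$ has entries
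\[
(J_AV)_{ij}=\frac{\inn{s_j}{g_i}}m\cdot\inn{\xi_j}{z_i}.
\]
Let $\eps\le c_0\lambda_0^{3/4}n^{-1/4}\ell^{-3}$, where $c_0\le1$ will be chosen small.

On the diagonal, \eqref{eq:ref}, \eqref{eq:leak} and Lemmas~\ref{lem:test} and~\ref{lem:flips} show that the first factor is at least $c-C\omega\ell\eps^{2/3}\ge c-Cc_0^{2/3}$. The second factor is at least $1-Cc_0$. So for all small $c_0$, the diagonal entries are at least a constant $c_1>0$ that does not depend on $c_0$.

Off the diagonal, the first factor is $O(\omega(\ell f_i+\eps))$, while $\sum_{j\ne i}\inn{\xi_j}{z_i}^2\le C\eps^2/\lambda_0$ for each $i$. By Lemma~\ref{lem:flips},
\begin{align*}
\sum_{i\ne j}(J_AV)_{ij}^2
&\le\frac{C\omega^2\eps^2}{\lambda_0}\sum_i(\ell f_i+\eps)^2\\
&\le C\ell^4\Big(\frac{n\eps^4}{\lambda_0^3}+\frac{n^{2/3}\eps^{10/3}}{\lambda_0^2}+\frac{n^{1/2}\eps^{8/3}}{\lambda_0^2}\Big)
\le Cc_0^{8/3}\big(1+\lambda_0^{1/2}n^{-1/6}+n^{-1/6}\big).
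\end{align*}
Choose $c_0$ so that this is at most $c_1^2/4$. Then
\[
b^TJ_AVb\ge\tfrac12c_1\norm b^2\qquad\text{for all }b\in\R^n .
\]
This inequality is linear in $J$, so it holds on all of $\Jac_\eps$. By Cauchy--Schwarz and \eqref{eq:V}, $\norm{J_A^Tb}^2\ge c(\lambda_0/\omega)\norm b^2$. This proves (i).

\textbf{Step 4: the diameter.}
By Hoeffding's inequality, w.h.p.\ each $W_0x_i$ has at most $C\eps^{2/3}m$ coordinates of size at most $\eps^{2/3}$. On $\ball$, at most $\eps^{2/3}m$ coordinates of $Wx_i$ move by more than $\eps^{2/3}$. So $E_i$ differs from $E_i^\circ=\diag(1\{W_0x_i>0\})$ in at most $C\eps^{2/3}m$ entries.

We also have $\norm{g_i^\circ+v_0}_\infty\le C\sqrt\ell$ by \eqref{eq:flat}, and $\norm{g_i-g_i^\circ}\le C\sqrt{m\ell}\,\eps^{1/3}$ by \eqref{eq:gdiff}. Hence each row \eqref{eq:J} is within $C\sqrt\ell\,\eps^{1/3}$ of the fixed row formed from $g_i^\circ,E_i^\circ,v_0,z_i(0),\phi_i(0)$. Summing squares over $i$ proves (ii). \qed

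\subsection{Proof of Lemma~\ref{lem:gd}}

Divide the iterations into phases of $K$ steps, and put $T=K\alpha$. In case (i), take $M=m^5$ and $K=M^{M^2}$, so that $T\le1/M$. In case (ii), take $K=1$. In both cases $\Lambda^2T\le\frac12$, and $\mu\le\Lambda^2$.

Consider a phase that starts at $\theta$, with residual $\res\ne0$ of norm $R$, and ends at $\theta^+$, with residual $\res^+$. If $\res=0$, the iterates no longer move. Assume inductively that
\begin{equation}\label{eq:inv}
\norm{\theta-\theta_0}+4R/\sqrt\mu\le4\norm{\res(0)}/\sqrt\mu .
\end{equation}
By Lemma~\ref{lem:gradient}, the residual is $\Lambda$-Lipschitz on $\ball$. An induction over the steps of the phase then shows that the iterates stay within $2\Lambda TR\le R/\sqrt\mu$ of $\theta$, hence in $\ball$, and that their residuals stay within $2\Lambda^2TR\le R$ of $\res$.

We will find a symmetric matrix $H$ with $\mu I\preceq H\preceq\Lambda^2I$ such that, for $\nu=\res^TH\res/R^2$,
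\begin{equation}\label{eq:phase}
\norm{\res^+-\res+TH\res}\le\tfrac14T\nu R,\qquad\norm{\theta^+-\theta}\le2T\sqrt\nu\,R .
\end{equation}
This suffices. Indeed, $\norm{\res-TH\res}^2\le(1-\frac32T\nu)R^2$, so $\norm{\res^+}\le(1-\frac12T\nu)R$. Since $\nu\ge\mu$,
\[
\norm{\theta^+-\theta}\le2T\nu R/\sqrt\mu\le4\big(R-\norm{\res^+}\big)/\sqrt\mu .
\]
Thus \eqref{eq:inv} persists, and each phase multiplies the squared residual by at most $e^{-\mu T}$. This is the claimed rate in case (ii). In case (i), an incomplete phase costs a further factor of at most $(1+2\Lambda^2T)^2e^{\mu T}\le2$. The step lengths are then summable, so the iterates converge.

\textbf{Proof of \eqref{eq:phase} in case (ii).}
Let $J$ be the matrix used in the step, and let $H=JJ^T$. Integrating Lemma~\ref{lem:gradient}(ii) along the step gives $\res^+=\res-\alpha\bar JJ^T\res$ for some $\bar J\in\Jac_\eps$. Now use $\norm{\bar J-J}\le\sqrt\mu/4$ and $\norm{J^T\res}=\sqrt\nu R$.

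\textbf{Proof of \eqref{eq:phase} in case (i).}
For $0\le j\le M^2$, divide the phase into $M^j$ equal windows, each containing both of its endpoints. Call a preactivation \emph{unsettled} on a window if it does not have the same strict sign at all iterates of that window. Let $N_j$ be the number of unsettled preactivations, averaged over the windows of level $j$. Then $2mn\ge N_0\ge N_1\ge\dots\ge0$. So some $j<M^2$ has
\[
N_j-N_{j+1}\le2mn/M^2 .
\]
Fix this level. Its windows have duration $w=T/M^j$, and each has $M$ children. In one step, a preactivation changes by at most $C\Lambda R\alpha$.

Let $\mathsf h$ be unsettled on a window, and let $\Delta\mathsf h$ be its increment across that window. If $\mathsf h$ is unsettled on every child, then its size at both endpoints is at most $C\Lambda Rw/M$, so $|\Delta\mathsf h|\le C\Lambda Rw/M$. Otherwise we use $|\Delta\mathsf h|\le C\Lambda Rw$. The average number of preactivations of this second kind is at most $M(N_j-N_{j+1})\le2mn/M$. Hence
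\begin{equation}\label{eq:chatter}
\sum_{\text{windows}}\ \sum_{\mathsf h\text{ unsettled}}|\Delta\mathsf h|\le Cmn\Lambda RT/M .
\end{equation}

For a window $I$, let $J_I\in\Jac_\eps$ be the average of the matrices $J_k$ used in it. The update rule gives
\[
\Delta\theta=-wJ_I^T\res+O(w\Lambda^3TR).
\]
Apply Lemma~\ref{lem:gradient}(iii) to the endpoints of $I$, with $\theta''=\theta(k)$, and average over $k$:
\[
\Delta\res=J_I\Delta\theta+O\Big(\sum_{\mathsf h\text{ unsettled}}|\Delta\mathsf h|+\Lambda^2R^2w^2\Big).
\]
Let $H$ be the average of $J_IJ_I^T$ over the windows. By \eqref{eq:regular}, $\mu I\preceq H\preceq\Lambda^2I$. We have $\Lambda^2\le Cm$, and $R\le\norm{\res(0)}\le Cm$ by \eqref{eq:inv} and \eqref{eq:regular}. Summing over the windows and using \eqref{eq:chatter} and $T\le1/M$,
\[
\norm{\res^+-\res+TH\res}\le C\big(\Lambda^4+mn\Lambda+\Lambda^2R\big)\frac{TR}M\le\frac{CTR}{m^2}.
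\]
By Cauchy--Schwarz over the windows, we also have $\norm{\theta^+-\theta}\le T\sqrt\nu R+CTR/m^2$. Since $\nu\ge\mu\ge1/m$ and $m$ is large, \eqref{eq:phase} follows. \qed

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

\textbf{The data.}
Let $s\to\infty$, $q=2^s$ and $j=s^3$. Index the samples by $\mathcal K=\{0,\dots,j(q-1)\}^s$, and put $x_k=(1,k)/\norm{(1,k)}\in\R^{s+1}$. The labels play no role. We have $\log_2n=s^2+O(s\log s)$. So $q^s=n^{1-o(1)}$, while $q$ and $s^{s}$ are $n^{o(1)}$.

Two distinct integer vectors $(1,k)$ and $(1,k')$ span a parallelogram of area at least one. Hence $1-\inn{x_k}{x_{k'}}^2\ge n^{-o(1)}$. For any data with this property, diagonal dominance gives $(XX^T)^{\circ l}\succeq I/2$ for some even $l=n^{o(1)}$ with $l\ge2$. By Stirling's formula, $\hat\sigma_l^2/l!\ge cl^{-5/2}$. So \eqref{eq:hermite} gives $\lambda_0=n^{-o(1)}$.

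\textbf{An oscillating direction.}
Define real numbers $b_k$ by
\[
P(t)=\sum_{k\in\mathcal K}b_ke^{\mathrm i\inn kt}=\prod_{l=1}^s\Big(\frac1q\sum_{a=0}^{q-1}(-1)^ae^{\mathrm iat_l}\Big)^{j}.
\]
Since $P(\pi,\dots,\pi)=1$, we have $\norm b\ge n^{-1/2}$. The $l$-th bracket has modulus at most
\[
\min\Big\{1,\ |t_l|,\ \frac{\pi}{q\operatorname{dist}(t_l,\pi+2\pi\mathbb Z)}\Big\}.
\]
Thus $|P(t)|\le t_1^2$, which forces $\sum_kb_k=0$ and $\sum_kb_kk=0$. Moreover, $|P(t)|\le2^{-j}$ unless every $t_l$ is within $2\pi/q$ of $\pi+2\pi\mathbb Z$.

For $w=(w_0,w')\in\R^{s+1}$, let $f(w)=\sum_kb_k\sigma(w_0+\inn k{w'})$. The identity $\sigma(t)=\frac t2+\frac1\pi\int_0^\infty(1-\cos\xi t)\,\xi^{-2}d\xi$ and the two vanishing moments give
\begin{equation}\label{eq:fourier}
|f(w)|\le\int_0^\infty|P(\xi w')|\,\xi^{-2}\,d\xi .
\end{equation}

\textbf{Resonant units are rare.}
Call $w$ \emph{resonant} if, for some $\xi\in(0,n^\eta]$, every coordinate of $\xi w'$ is within $2\pi/q$ of $\pi+2\pi\mathbb Z$. Let $w$ be standard Gaussian. The event $\norm w_\infty>s^2$ has probability at most $n^{-3}$. Outside this event, resonance requires $\xi\ge s^{-2}$. Rounding $\xi$ up to a multiple of $1/(qs^2)$ then leaves every coordinate within $8/q$ of $\pi+2\pi\mathbb Z$.

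There are $n^{\eta+o(1)}$ such multiples. The density of $N(0,\xi^2)$ modulo $2\pi$ is at most $C(1+1/\xi)$, so each multiple succeeds with probability at most $(Cs^2/q)^s=n^{-1+o(1)}$. Using Cauchy--Schwarz on the exceptional event, we obtain
\begin{equation}\label{eq:rare}
\E\big[\norm w^2\,1\{w\text{ resonant}\}\big]\le n^{\eta-1+o(1)} .
\end{equation}

\textbf{The other units contribute little.}
If $w$ is not resonant, the part of \eqref{eq:fourier} with $\xi\le n^\eta$ is at most
\[
\int_0^\infty\min\{2^{-j},\xi^2(w_1')^2\}\,\xi^{-2}\,d\xi=2|w_1'|\,2^{-j/2}.
\]
Here $2^{-j/2}$ is smaller than any fixed power of $1/n$. For $\xi\ge1$, the density bound above and Parseval's identity give $\E|P(\xi w')|^2\le C^s\norm b^2=n^{o(1)}\norm b^2$. By Minkowski's inequality in \eqref{eq:fourier},
\begin{equation}\label{eq:small}
\E\big[f(w)^2\,1\{w\text{ not resonant}\}\big]\le n^{-2\eta+o(1)}\norm b^2 .
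\end{equation}

Let $W$ be $W_0$ with its resonant rows set to zero. By \eqref{eq:rare}, $\E\norm{W-W_0}_F^2\le n^{1-2\eta+o(1)}$. Put $a_k=b_k\norm{(1,k)}$, so that $\norm a\ge\norm b$. By homogeneity of $\sigma$, the number $a^TG(W)a$ is the average of $f(w)^21\{w\text{ not resonant}\}$ over the rows $w$ of $W_0$. So \eqref{eq:small} gives $\E\lambda_{\min}(G(W))\le n^{-2\eta+o(1)}$. Markov's inequality, applied to these two expectations, completes the proof. \qed

\end{document}
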